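# Truthful Sharing of Public Goods Without Blocking: A Square-Root Threshold for Extra Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much sharing incentive an exactly truthful mechanism can provide for divisible public goods, without payments and without blocking agents from allocated items. There are $n\ge2$ agents with nonnegative linear utilities and $m$ items of unit size, and each agent is entitled to the space of one item. The mechanism may use a capacity $C\ge1$ far larger than the total entitlement, and it need not be efficient. Random dictatorship gives every agent a $1/n$ fraction of her entitled utility using capacity 1.

We prove that no truthful mechanism guarantees more than $1/n+O(C\log m/\sqrt m)$. For fixed $n$ and $2\le C\le\sqrt m$, the second term is optimal up to a factor of $O(\log^2m)$. Beyond $\sqrt m$, capacity helps: for $1/2\le\beta<1$, we give a truthful mechanism with capacity $m^\beta$ and guarantee $1/(1+2(n-1)(1-\beta))$. This gain depends on leaving capacity unused, since a truthful mechanism that always fills its capacity guarantees at most $1/n+C/m$.

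## 1 Introduction

A file in a shared cache, like a project in a city budget, benefits everyone once it is provided. A basic requirement in such systems is sharing incentive (SI): each participant should do as well as she would with an equal share of the capacity under her own control.

We work in the model of Kananian [14], with $n$ agents, $m$ divisible items, linear utilities, and access for every agent to everything allocated. That work relaxes truthfulness, because truthfulness, SI and Pareto efficiency are incompatible [16]. Its algorithm is also allowed to overshoot the capacity. This suggests a different compromise, which is to keep exact truthfulness, drop efficiency, and pay in capacity. *How much sharing incentive does extra capacity buy?*

An informal example shows the difficulty. Ann and Bo share a cache with room for two files, and each is promised her or his favorite. Both like file 1 best. Ann's second choice is file 2, and Bo's is file 3. Ann can name file 2 as her favorite and still read file 1 at Bo's expense. To remove this incentive, the operator must give her file 2 anyway, and must likewise give Bo file 3. A third slot does not end the matter, because when the two agree on their first two choices, the same trick obtains a third.

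Pu et al. [16] already found that truthfulness and exact SI require blocking. In this work, we ask what can be saved by approximation and extra capacity. Suppose each agent is entitled to one item's worth of space. Let $\alpha^*(n,m,C)$ be the largest fraction of her entitled utility that a truthful mechanism with capacity $C\ge1$ can always guarantee. Random dictatorship shows that $\alpha^*\ge1/n$. Our main result (Theorem 13) is

$$\alpha^*(n,m,C)\le\frac1n+O\!\left(\frac{C\log m}{\sqrt m}\right).$$

It covers all truthful mechanisms, including cardinal, discontinuous and asymmetric ones. For two agents, a capacity of $m^{0.49}$ is thus asymptotically worth no more than a capacity of 1.

The square root is the true threshold. For $1/2\le\beta<1$, we construct a mechanism (Theorem 5) showing that

$$\alpha^*(n,m,m^\beta)\ge\frac1{1+2(n-1)(1-\beta)},$$

which exceeds $1/n$ whenever $\beta>1/2$. For fixed $n$ and $2\le C\le\sqrt m$, it determines $\alpha^*-1/n$ up to a factor of $O(\log^2m)$. The mechanism must sometimes leave capacity empty. A truthful mechanism that always fills its capacity guarantees at most $1/n+C/m$ (Theorem 15).

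We also show that, for fixed $n$, omitting a constant fraction of the items costs $\Theta(1/\log m)$ of the guarantee (Theorem 14). We do not determine $\alpha^*(n,m,m^\beta)$ for constant $1/2<\beta<1$, nor the dependence of the error term on $n$.

We formulate the problem in §3, present the mechanism in §4, and analyze it in §5. We prove the impossibility results in §6. Full utilization is the subject of §7, and §8 treats other entitlements.

## 2 Related Works

### 2.1 Truthful sharing of a capacity

The closest result is the qualitative conflict found by Pu et al. [16], mentioned above. Friedman et al. [8] show that blocking improves efficiency in a model with one public file and a private file for each agent. For cake sharing without blocking, Bei et al. [3] prove that no truthful, Pareto optimal and position-oblivious mechanism has a positive egalitarian ratio. Peters [15] proves that proportionality and strategyproofness conflict in discrete approval-based committee elections. Other work relaxes truthfulness [1, 6, 14]. We know of no earlier bound on approximate SI for general truthful mechanisms with extra capacity.

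### 2.2 Truthful lotteries

Gibbard [9] shows that truthful ordinal lotteries are mixtures of one-agent rules and two-outcome votes. Hylland [12] proves a random dictatorship theorem for unanimous cardinal rules. Filos-Ratsikas and Miltersen [7] discuss why general cardinal rules are harder to bound. These results concern unrestricted preferences. In our problem, empty space is an alternative that everybody ranks last, and Theorems 5 and 15 show that this changes the answer.

Two ideas we use come from Barberà, Bogomolnaia and van der Stel [2]. They build truthful rules by integrating votes between pairs of lotteries. Our mechanism has this form, and what is new in it is the law of the direction voted on. They also obtain restrictions from differentiability, showing that twice continuously differentiable rules are mixtures of one-agent rules. Our smoothed mechanisms need not be differentiable where reports coincide, so that conclusion is unavailable.

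Lemma 9 says, in differential form, that an agent's menu is a Minkowski summand of the range. Chen and Wang [5] use Minkowski summands to study rules with outcomes on a strictly convex frontier. The differential identities behind Lemma 9 are instances of John's equations [13].

## 3 Problem Formulation

There are $n\ge2$ agents and $m\ge3$ items of size 1. An allocation with capacity $C\ge1$ is a vector $z\in[0,1]^m$ with $\mathbf 1^Tz\le C$. Agent $i$ has a utility vector $u_i\in U=\mathbb R^m_{\ge0}$ and receives $u_i^Tz$. A mechanism maps each profile in $U^n$ to an allocation.

**Definition 1** (Truthfulness). *A mechanism $z$ is truthful if $u_i^Tz(u_i,u_{-i})\ge u_i^Tz(u_i',u_{-i})$ for all $i$, $u_i$, $u_i'$ and $u_{-i}$.*

Let $\mathrm{opt}_b(u)$ be the maximum of $u^Ty$ over $y\in[0,1]^m$ with $\mathbf 1^Ty\le b$.

**Definition 2** (Approximate sharing incentive). *A mechanism satisfies $\alpha$-SI with share $b$ if $u_i^Tz\ge\alpha\,\mathrm{opt}_b(u_i)$ for every agent at every profile.*

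Randomized mechanisms with guarantees in expectation are covered by taking the mean allocation. The SI property of [14] is the case $\alpha=1$, $b=C/n$. Until §8 we take $b=1$, so the benchmark is $\|u_i\|_\infty$. We write $\alpha^*(n,m,C)$ for the supremum of the $\alpha$ achieved by truthful mechanisms.

Random dictatorship averages the agents' favorite allocations. With capacity 1, it allocates $1/n$ of each agent's top item, adding up these amounts when top items coincide. It is truthful and satisfies $(1/n)$-SI.

We write $e_a$ for the $a$-th unit vector, $x_\pm=\max(\pm x,0)$, and $\mathrm i=\sqrt{-1}$. Logarithms are natural unless marked, and $O(\cdot)$ hides absolute constants.

## 4 Algorithm

Draw a direction $d\in\mathbb R^m$ and let the agents vote on whether to move the allocation along it. Such a vote is truthful. We would like a single supporter to be decisive, which requires that support be rare. We would also like $d$ to have mean zero, so that unwanted items receive nothing. Skewed stable variables meet both demands for all nonnegative utilities at once.

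**Lemma 3** (Stable laws [4, Ch. VIII]). *For $1/2\le\beta<1$ there is a random variable $X$ with $\mathbb E\exp(-sX)=\exp(s^{1/\beta})$ for $s\ge0$. It satisfies $\mathbb EX=0$ and $\mathbb P(X>0)=1-\beta$. If $d$ has independent entries distributed as $X$, then $u^Td$ is distributed as $\|u\|_{1/\beta}X$ for every $u\in U$.*

**Algorithm 1: Stable-direction voting**

1. **input:** $u_1,\dots,u_n\in U$ and $\beta\in[1/2,1)$.
2. **parameters:** $\mu=(n-1)(1-\beta)$, $\;r=\lfloor2\mu\rfloor+1$, and $\;\psi(k)=\sum_{l=0}^{k-1}\dfrac{2(r-l)_+}{r(r+1)}$.
3. Let $d\in\mathbb R^m$ have independent entries distributed as $X$.
4. Let $N=|\{i:u_i^Td>0\}|$.
5. **output:** $z=\mathbb E[\psi(N)\,d]\,/\,\mathbb EX_+$.

The function $\psi$ is nondecreasing with values in $[0,1]$. The output is a deterministic allocation defined by an integral. We do not address its numerical evaluation.

## 5 Guarantees

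We need one correlation inequality.

**Lemma 4** (Harris [10]). *Let $d$ have independent real entries, and let $f$ and $g$ be coordinatewise nondecreasing, with $f(d)$ integrable and $g$ bounded. Then $\mathbb E[f(d)g(d)]\ge\mathbb Ef(d)\,\mathbb Eg(d)$.*

**Theorem 5.** *Algorithm 1 is truthful, has capacity $m^\beta$, and satisfies $\alpha$-SI with $\alpha=1/(1+2(n-1)(1-\beta))$.*

*Proof.* For each $d$, a truthful report maximizes $\psi(N)\,u_i^Td$, because $\psi$ is nondecreasing. So the mechanism is truthful.

Reports are nonnegative, so $\psi(N)$ is nondecreasing in $d$. Lemma 4 and $\mathbb Ed_j=0$ give $z_j\ge0$. Since $0\le\psi\le1$, we have $z_j\le1$ and

$$\mathbf 1^Tz\le\mathbb E(\mathbf 1^Td)_+/\mathbb EX_+=m^\beta.$$

Fix agent $i$. Let $Y=u_i^Td$, and let $N'$ count the other supporters, so that $\mathbb EN'\le\mu$. Then $Y\psi(N)=Y_+\psi(N'+1)-Y_-\psi(N')$. Both $Y_+$ and $-Y_-$ are nondecreasing in $d$, and $\mathbb EY_+=\mathbb EY_-=\|u_i\|_{1/\beta}\,\mathbb EX_+$. By Lemma 4,

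$$u_i^Tz\ge\|u_i\|_{1/\beta}\,\mathbb E[\psi(N'+1)-\psi(N')]\ge\|u_i\|_\infty\frac{2(r-\mu)}{r(r+1)}.$$

The last fraction is at least $1/(2\mu+1)$, because

$$2(r-\mu)(2\mu+1)-r(r+1)=(r-2\mu)(2\mu+1-r)\ge0.\qquad\square$$

**Corollary 6.** *If $m\ge8$ and $2\le C\le\sqrt m$, then $\alpha^*(n,m,C)\ge\dfrac1n+\dfrac{C}{6n\sqrt m\log m}$.*

*Proof.* Take $\beta=1/2+1/\log m$. Algorithm 1 then has capacity at most $3\sqrt m$, and its guarantee is at least $1/n+1/(n\log m)$. Give it weight $(C-1)/(3\sqrt m)$, and give the remaining weight to random dictatorship with capacity 1. $\square$

## 6 Optimality

### 6.1 Preliminaries

For a two-agent mechanism $z$, define

$$p_1=\inf_{v\in U}\frac1m\sum_az_a(e_a,v),\qquad p_2=\inf_{u\in U}\frac1m\sum_az_a(u,e_a),\qquad p=\frac1m\sum_az_a(e_a,e_a).$$

These measure how much of a random item each agent can secure alone, and how much the two secure together. It suffices to show that this power is nearly superadditive.

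**Lemma 7.** *Suppose that $p_1+p_2\le p+\delta$ for every truthful two-agent mechanism with capacity $C$. Then every truthful $n$-agent mechanism with capacity $C$ and $\alpha$-SI has $\alpha\le\frac1n+\frac{n-1}n\delta$. The same implication holds within the class of mechanisms with $\mathbf 1^Tz=C$ at all profiles.*

*Proof.* Let $\omega_s$ be the infimum of $\frac1m\sum_az_a(e_a,\dots,e_a,y)$, where the first $s$ agents report $e_a$ and $y$ ranges over the reports of the rest. Then $\omega_1\ge\alpha$ and $\omega_n\le1$.

Fix reports $y$ of agents $s+2,\dots,n$, and consider $(u,v)\mapsto z(u,\dots,u,v,y)$ with $s$ copies of $u$. This mechanism is truthful, as one sees by changing the copies one at a time. It has $p_1\ge\omega_s$ and $p_2\ge\alpha$. Taking the infimum over $y$ gives $\omega_{s+1}\ge\omega_s+\alpha-\delta$. Hence $1\ge n\alpha-(n-1)\delta$. $\square$

Now fix a truthful two-agent mechanism $z$ and $0<\epsilon<1$. We smooth $z$ by applying the same random linear map to both reports. Let

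$$A=(1-\epsilon)\Pi+\frac\epsilon mW.$$

Here $\Pi$ is a uniformly random permutation matrix. Independently, the entries of $W$ are i.i.d. with a fixed smooth density compactly supported in $(0,1)$. Put $\bar z(u,v)=(z(u,v)+z(v,u))/2$, and let $H_0(x)$ be the supremum of $x^Ty$ over the range of $\bar z$. For nonzero $u,v\in U$ and for $x\in\mathbb R^m$, define

$$Z(u,v)=\mathbb E[A^T\bar z(Au,Av)],\qquad H(x)=\mathbb E\,H_0(Ax).\tag{6.1}$$

The next three lemmas are proved in Appendix A.

**Lemma 8** (Smoothing).

*(a) $Z$ is well defined and truthful, and has capacity $C$. It is symmetric in the agents, commutes with permutations of the items, and is smooth at linearly independent pairs.*

*(b) $H$ is convex, positively homogeneous, permutation invariant, and smooth away from $0$. The entries of $\nabla^2H(x)$ are at most $(m/\epsilon)^{O(1)}/\|x\|_\infty$ in absolute value. Moreover, $x^TZ(u,v)\le H(x)$, $Z(u,u)=\nabla H(u)$, and $Z$ is continuous at $(u,u)$.*

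*(c) We have $\frac1m\sum_aZ_a(e_a,v)\ge(1-\epsilon)(p_1+p_2)/2$ and $H(e_a)\le\min(1,p+\epsilon)$. If $z$ satisfies $\alpha$-SI, then $Z_a(e_a,v)\ge(1-\epsilon)\alpha$ for every $a$.*

An agent's marginal influence depends only on the direction in which the other report lies. It can therefore be defined even against vectors with negative entries.

**Lemma 9** (Splitting). *There are symmetric positive semidefinite matrices $Q(u;w)$, defined and smooth for $u>0$ and $w\in\mathbb R^m\setminus\mathbb Ru$, with the following properties.*

*(a) $Q(u;v)=\partial Z(u,v)/\partial u$ for $v\in U$, and $Q(u;\lambda w+tu)=Q(u;w)$ for $\lambda>0$ and $t\in\mathbb R$.*

*(b) Each of $\partial Q_{jk}/\partial u_l$ and $\partial Q_{jk}/\partial w_l$ is symmetric in $j,k,l$.*

*(c) $Q(u;w)+Q(u;-w)=\nabla^2H(u)$. In particular, $0\preceq Q(u;w)\preceq\nabla^2H(u)$.*

The last tool is an approximate form of the three-lines maximum principle.

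**Lemma 10.** *Let $g,h$ be bounded, complex-valued $C^1$ functions on the strip $\{t+\mathrm is:|t|\le1\}$. Suppose that $(\partial_t+\mathrm i\partial_s)g=-\mathrm i\,\partial_sh$, $|h|\le\eta$ and $|\partial_sh|\le\Lambda$. Then*

$$|g(0)|\le\sup_{|t|=1}|g|+O\big(\eta\log(2+\Lambda/\eta)\big).$$

### 6.2 The square-root bound

We build a potential that is at least $p_1+p_2-p$, up to a small error, at a flat utility vector. It is small at vectors with many large entries, and it nearly obeys a maximum principle along segments. A flat vector is an average of vectors of the second kind, and this will give the bound.

Assume that $m$ is large, and set $\epsilon=1/m$ and $L=\sqrt m/\log m$. Let

$$V=\{w\in\mathbb R^m:w_m=0\},\qquad\Omega=\{u\in V:1\le u_j\le m\text{ for all }j<m\}.$$

For $u\in\Omega$ and $x\ge0$, put $\phi_u(x)=H(u+xe_m)$. Then $0\le\phi_u'\le H(e_m)\le1$. Since $H$ is convex and permutation invariant, $\partial_jH\ge\partial_mH$ wherever coordinate $j$ is at least coordinate $m$. As $\nabla H$ is an allocation, it follows that

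$$\phi_u'(x)\le\frac{C}{1+|\{j<m:u_j\ge x\}|},\qquad\text{and in particular}\qquad\phi_u'(1)\le\frac Cm.\tag{6.2}$$

By homogeneity, $x\phi_u'(x)-\phi_u(x)=-u^T\nabla H(u+xe_m)\le0$. Hence

$$\int_0^\infty x\,\phi_u''(x)\,dx\le H(u).\tag{6.3}$$

Let $\chi(x)=\min(x,1)$, and for $\operatorname{Re}\xi\ge0$ let $\varphi(\xi)=\exp(-\xi/L)(1+\xi/L)^{-2}$. Direct differentiation gives

$$\int_{\mathbb R}|\varphi^{(k)}(x+\mathrm iy)|\,dy=O\big(L^{1-k}\exp(-x/L)\big),\qquad k=0,1,2.\tag{6.4}$$

For $u\in\Omega$ and $w\in V$, define

$$F(u,w)=\int_0^\infty\!\!\int_{\mathbb R}\chi(x)\,\varphi'(x+\mathrm iy)\,Q_{mm}(u+xe_m;\,w+ye_m)\,dy\,dx,$$

and let $M(u)=\sup_{w\in V}|F(u,w)|$. The integrand is undefined on at most one line. By Lemma 9(c) and dominated convergence, $F$ is continuous in $w$ and

$$M(u)=O\Big(\int_0^\infty\exp(-x/L)\,\phi_u''(x)\,dx\Big).\tag{6.5}$$

**Lemma 11.** *For $u^0=2(\mathbf 1-e_m)$, we have $M(u^0)\ge p_1+p_2-p-O(C/L)$.*

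*Proof.* Write $\phi=\phi_{u^0}$ and $k_\pm(x)=Q_{mm}(u^0+xe_m;\pm e_m)$. These two functions are nonnegative and sum to $\phi''$. When $w=0$, the matrix in the definition of $F$ depends on $y$ only through its sign. The integrals of $\varphi'(x+\mathrm iy)$ over $y>0$ and $y<0$ are $\mathrm i\varphi(x)$ and $-\mathrm i\varphi(x)$. Thus

$$F(u^0,0)=\mathrm i\int_0^\infty\chi\varphi\,(k_+-k_-)\,dx.$$

For real $x\ge0$, we have $0\le1-\chi\varphi\le\mathbb 1[x\le1]+3x/L$. Using (6.2), (6.3) and $H(u^0)\le2C$, we obtain

$$\begin{aligned}|F(u^0,0)|&\ge\int_0^\infty(k_--k_+)\,dx-\frac Cm-\frac{6C}L\\&\ge2\int_0^\infty k_-\,dx-H(e_m)-\frac Cm-\frac{6C}L.\end{aligned}$$

For $x>2$, Lemma 9(a) gives $k_-(x)=\frac d{dx}Z_m(u^0+xe_m,\,2\cdot\mathbf 1)$. As $x\downarrow2$, this coordinate of $Z$ tends to $\partial_mH(2\cdot\mathbf 1)\le C/m$. As $x\to\infty$, its limit is at least $Z_m(e_m,2\cdot\mathbf 1)$, since a first agent with utility $u^0+xe_m$ could report $e_m$. By permutation symmetry and Lemma 8(c),

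$$\int_0^\infty k_-\,dx\ge(1-\epsilon)\frac{p_1+p_2}2-\frac Cm.$$

The lemma follows from $H(e_m)\le p+\epsilon$. $\square$

**Lemma 12.** *If $u+q$ and $u-q$ lie in $\Omega$, then*

$$M(u)\le\max\{M(u+q),M(u-q)\}+O(LC\log m/m).$$

*Proof.* By continuity, it is enough to bound $|F(u,w)|$ for $w\in V\setminus\operatorname{span}(u,q)$. For such $w$, the matrix

$$\mathcal Q=Q(u+tq+xe_m;\;w+sq+ye_m)$$

is smooth for $|t|\le1$, $x>0$ and all real $s,y$. Set $P=e_m^T\mathcal Qe_m$ and $R=e_m^T\mathcal Qq$. Lemmas 8(b) and 9(c) give $|P|,|R|\le m^{O(1)}$. Lemma 9(b) gives

$$\partial_tP=\partial_xR,\qquad\partial_sP=\partial_yR.\tag{6.6}$$

With all double integrals taken over $x>0$ and $y\in\mathbb R$, define

$$g(t+\mathrm is)=\iint\chi\varphi'P=F(u+tq,\,w+sq),\qquad h(t+\mathrm is)=\iint\chi'\varphi P.$$

Integration by parts using (6.6) yields

$$\partial_tg=-\iint(\chi'\varphi'+\chi\varphi'')R,\qquad\partial_sg=-\mathrm i\iint\chi\varphi''R,\qquad\partial_sh=-\mathrm i\iint\chi'\varphi'R.$$

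To justify the first formula, write $P|_{t_1}-P|_{t_0}=\partial_x\int_{t_0}^{t_1}R\,dt$. The last integral and its $x$-derivative are bounded. The boundary terms vanish because $\chi(0)=0$ and $\varphi'$ decays. The other two formulas follow in the same way, with $s,y$ in place of $t,x$. The right-hand sides are continuous by dominated convergence, and they are bounded by $m^{O(1)}$.

The terms containing $\varphi''$ cancel in $(\partial_t+\mathrm i\partial_s)g$, leaving

$$(\partial_t+\mathrm i\partial_s)g=-\mathrm i\,\partial_sh.$$

The function $\chi'$ is supported on $[0,1]$. So (6.2), (6.4) and Lemma 9(c) give

$$|h|\le O(L)\int_0^1\phi_{u+tq}''(x)\,dx=O(LC/m).$$

Apply Lemma 10 with $\eta=\Theta(LC/m)$ and $\Lambda=m^{O(1)}$. $\square$

**Theorem 13.** *For all $n\ge2$, $m\ge3$ and $C\ge1$,*

$$\alpha^*(n,m,C)\le\frac1n+O\!\left(\frac{C\log m}{\sqrt m}\right).$$

*Proof.* For bounded $m$ the claim follows from $\alpha^*\le1$, so let $m$ be large. Consider any truthful two-agent mechanism with capacity $C$.

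Halve the interval $[0,m-1]$ repeatedly, for $\ell=\lceil\log_2\sqrt m\rceil$ generations. To an interval $J$ of generation $l$, assign the vector $u^J\in\Omega$ with entries

$$u^J_j=1+2^l\,\big|J\cap[j-1,j]\big|\qquad(j<m).$$

Generation 0 gives $u^0$. Each $u^J$ is the midpoint of the vectors of the two halves of $J$. Applying Lemma 12 $\ell$ times, we find an interval $J$ of generation $\ell$ with

$$M(u^0)\le M(u^J)+O(LC\log^2m/m).$$

This interval has length at least $(m-1)/(2\sqrt m)$. So at least $\sqrt m/4$ entries of $u^J$ exceed $\sqrt m$. Split the integral in (6.5) at $x=\sqrt m$ and use (6.2) to get

$$M(u^J)=O\big(C/\sqrt m+\exp(-\sqrt m/L)\big)=O(C/\sqrt m).$$

Together with Lemma 11, this shows that

$$p_1+p_2-p\le O\!\left(\frac CL+\frac{LC\log^2m}m+\frac C{\sqrt m}\right)=O\!\left(\frac{C\log m}{\sqrt m}\right).$$

Lemma 7 completes the proof. $\square$

For fixed $n$, Theorems 5 and 13 locate the threshold. The value $\alpha^*(n,m,m^\beta)$ tends to $1/n$ when $0\le\beta<1/2$, and it stays bounded away from $1/n$ when $\beta>1/2$.

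### 6.3 Nearly exact sharing incentive

The splitting lemma also makes the example of §1 quantitative.

**Theorem 14.** *For $n\ge2$, $m\ge3$ and $1\le C\le m$,*

$$1-\alpha^*(n,m,C)\ge\frac{1-C/m}{1+\lceil\log_2m\rceil}.$$

*In particular, exact SI requires capacity $m$. For fixed $n$ and $\theta\in(0,1)$, the loss $1-\alpha^*(n,m,\theta m)$ is of order $1/\log m$.*

*Proof.* Take a truthful mechanism with $\alpha$-SI, fix the reports of all but two agents, and form $Z$ and $H$. Put $\lambda=1-(1-\epsilon)\alpha$ and $D_v(u)=H(u)-u^TZ(u,v)$.

At positive $u\notin\mathbb Rv$, the Hessian of $D_v$ is $Q(u;-v)\succeq0$. The function $D_v$ is continuous on $U$, because $u^TZ(u,v)=\sup_{u'}u^TZ(u',v)$. Since $m\ge3$, segments that miss $\mathbb Rv$ are dense, so $D_v$ is convex. It is also positively homogeneous, and $D_v(e_a)\le\lambda$ by Lemma 8(c). Hence $D_v(\mathbf 1_S)\le\lambda|S|$ for every set $S$ of items.

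For disjoint nonempty sets $S$ and $T$, it follows that

$$H(\mathbf 1_{S\cup T})\ge(\mathbf 1_S+\mathbf 1_T)^TZ(\mathbf 1_S,\mathbf 1_T)\ge H(\mathbf 1_S)+H(\mathbf 1_T)-\lambda|S\cup T|.$$

Start from $H(e_a)\ge1-\lambda$ and merge along a balanced binary tree. This gives

$$C\ge H(\mathbf 1)\ge m\big(1-\lambda(1+\lceil\log_2m\rceil)\big).$$

Now let $\epsilon\to0$. The matching bound on the loss is Theorem 5 with $\beta=1-\log(1/\theta)/\log m$. $\square$

## 7 Utilization

Algorithm 1 does not always fill its capacity. In a private-goods problem, one might try to spend the remainder on something useful. Here, no way of doing so preserves truthfulness when $m$ is large and $1/2<\beta<1$ is fixed.

**Theorem 15.** *Let $1\le C\le m$. A truthful mechanism with $\alpha$-SI and $\mathbf 1^Tz=C$ at every profile has*

$$\alpha\le\frac1n+\frac{n-1}n\cdot\frac Cm.$$

*Some such mechanism comes within $1/m$ of this bound.*

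*Proof.* Consider a two-agent mechanism of this kind. Adding a multiple of $\mathbf 1$ to a utility vector does not change its ranking of the outputs. We can therefore extend $z$ truthfully to reports in $\mathbb R^m$, by adding to each report the least nonnegative multiple of $\mathbf 1$ that moves it into $U$.

Formula (6.1) now defines $Z$ at all linearly independent pairs in $\mathbb R^m$. The proofs of smoothness, of Lemma 8(c) and of Lemma 9(a) apply to these pairs unchanged.

Fix $w$ with entries of both signs. For $u>0$, we have $\partial Z(u,\pm w)/\partial u=Q(u;\pm w)$. By Lemma 9(c), the vector

$$y=Z(u,w)+Z(u,-w)-\nabla H(u)$$

does not depend on $u>0$. By continuity it has the same value at each $u=e_a$. Every output of $Z$ has total size between $(1-\epsilon)C$ and $C$, so $\mathbf 1^Ty\le(1+\epsilon)C$.

Take coordinate $a$ at $u=e_a$ and average over $a$. Lemma 8(c) gives

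$$(1-\epsilon)(p_1+p_2)\le p+\epsilon+(1+\epsilon)C/m.$$

Let $\epsilon\to0$ and apply Lemma 7.

For tightness, let $\gamma=(C-1)/(m-1)$. Output $\gamma\mathbf 1$ plus $1-\gamma$ times the random dictatorship with capacity 1. This fills the capacity and guarantees $\frac1n+\frac{n-1}n\gamma$, and $C/m-\gamma\le1/m$. $\square$

## 8 Other Shares

We first return to the setting of [14], in which there is no extra capacity.

**Corollary 16.** *With capacity $c\in[1,m]$ and share $c/n$, random dictatorship satisfies $\alpha$-SI for $\alpha=1/\min(n,c)$. Every truthful mechanism has*

$$\alpha\le\frac1{\min(n,c)}+O\!\left(\frac{\max(n,c)\log m}{\sqrt m}\right).$$

*Proof.* Random dictatorship with capacity $c$ gives agent $i$ at least $\mathrm{opt}_c(u_i)/n$, and $\mathrm{opt}_c\ge\max(1,n/c)\,\mathrm{opt}_{c/n}$. Conversely, $\mathrm{opt}_{c/n}(u)\ge\min(1,c/n)\|u\|_\infty$, so Theorem 13 applies to $\alpha\min(1,c/n)$. $\square$

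Thus, for fixed $n$ and $c$, random dictatorship is asymptotically optimal as $m\to\infty$. For larger shares, the threshold persists when items and capacity are both counted in units of the share.

**Corollary 17.** *Let the share $b$ be a positive integer with $b\le C$ and $3b\le m$.*

*(a) A truthful mechanism with capacity $C$ and $\alpha$-SI has $\alpha\le\alpha^*(n,\lfloor m/b\rfloor,C/b)$.*

*(b) For every integer $k\ge2$ and $1/2\le\beta<1$, some truthful mechanism with capacity $k^{1-\beta}\,b\,(m/b)^\beta$ satisfies $\alpha$-SI with $\alpha=(1-1/k)/(1+2(n-1)(1-\beta))$.*

*Proof.* For (a), form $\lfloor m/b\rfloor$ disjoint blocks of $b$ items. Restrict to utilities that are constant on each block and zero elsewhere, and output the average allocation of each block.

For (b), assign each item independently and uniformly to one of $kb$ groups. Run Algorithm 1 in each group and average over the assignments. Truthfulness is preserved, and concavity bounds the capacity by $(kb)^{1-\beta}m^\beta$. Each of an agent's $b$ best items shares its group with none of the other $b-1$ with probability at least $1-1/k$. Summing the guarantee of Theorem 5 over the groups gives the claim. $\square$

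## References

[1] H. Aziz, P. Lederer, and J. Vollen. Approximate strategyproofness in approval-based budget division. arXiv:2605.11736, 2026.

[2] S. Barberà, A. Bogomolnaia, and H. van der Stel. Strategy-proof probabilistic rules for expected utility maximizers. *Mathematical Social Sciences*, 35(2):89–103, 1998.

[3] X. Bei, X. Lu, and W. Suksompong. Truthful cake sharing. arXiv:2112.05632, 2021.

[4] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

[5] S. Chen and P. Wang. Strategy-proof choice on strictly convex frontiers. arXiv:2609.26302, 2026.

[6] B. Fain, A. Goel, and K. Munagala. The core of the participatory budgeting problem. In *WINE*, pages 384–399, 2016.

[7] A. Filos-Ratsikas and P. B. Miltersen. Truthful approximations to range voting. In *WINE*, 2014.

[8] E. J. Friedman, V. Gkatzelis, C.-A. Psomas, and S. Shenker. Fair and efficient memory sharing: Confronting free riders. In *AAAI*, pages 1965–1972, 2019.

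[9] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45(3):665–681, 1977.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[11] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, third edition, 1990.

[12] A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.

[13] F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Mathematical Journal*, 4:300–322, 1938.

[14] P. Kananian. *Private Allocation of Public Goods*. Master's thesis, University of Waterloo, 2022.

[15] D. Peters. Proportionality and strategyproofness in multiwinner elections. In *AAMAS*, 2018.

[16] Q. Pu, H. Li, M. Zaharia, A. Ghodsi, and I. Stoica. FairRide: Near-optimal, fair cache sharing. In *NSDI*, pages 393–406, 2016.

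## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 8

*Measurability.* The mechanism $\bar z$ is truthful. So $f(u,v)=u^T\bar z(u,v)=\sup_{u'}u^T\bar z(u',v)$ is convex and Lipschitz in $u$, with subgradient $\bar z(u,v)$. By symmetry, $\bar z(u,\cdot)$ is a subgradient selection of a convex function, and is therefore Lebesgue measurable. Thus $f$ is continuous in $u$ and measurable in $v$, hence jointly measurable. The set where $f$ is not differentiable in $u$ is measurable and has null sections. Off this set, $\bar z=\nabla_uf$. So $\bar z$ is Lebesgue measurable.

For independent $u,v$, the map $A\mapsto(Au,Av)$ is a linear surjection, so (6.1) is well defined. For $\lambda>0$, using the two agents' truthfulness in turn shows that $\bar z(u,\lambda u)$ maximizes $u^Ty$ over the range of $\bar z$. Hence $\bar z(Au,\lambda Au)=\nabla H_0(Au)$ almost surely, and $Z(u,\lambda u)=\nabla H(u)$.

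*Part (a).* The matrix $A$ is positive, with row and column sums at most 1. So $A^T$ maps allocations to allocations. Truthfulness follows from $u^TA^Ty=(Au)^Ty$. The law of $A$ is invariant under permutations of its columns, which gives the symmetry in the items.

This law has a smooth, compactly supported density $\rho$. Near an independent pair $(u_0,v_0)$, choose an invertible matrix $G$, depending smoothly on $(u,v)$, with $Gu_0=u$ and $Gv_0=v$. Substituting $B=AG$ gives

$$Z(u,v)=|\det G|^{-m}\,G^{-T}\int B^T\bar z(Bu_0,Bv_0)\,\rho(BG^{-1})\,dB.$$

The right-hand side is smooth in $G$.

*Part (b).* Convexity, homogeneity and permutation invariance are immediate. Apply the same substitution to $\nabla H(x)=\mathbb E[A^T\nabla H_0(Ax)]$ near $x_0\ne0$, with $G=I+(x-x_0)e_j^T/x_{0j}$ and $|x_{0j}|=\|x_0\|_\infty$. This proves smoothness. Each first partial derivative of $\rho$ has $L^1$ norm $O(m/\epsilon)$, so differentiating at $x_0$ gives the bound on the Hessian.

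The inequality $x^TZ(u,v)\le H(x)$ holds by the definition of $H_0$. Truthfulness gives $u^TZ(u,v)\ge u^T\nabla H(v)$. So any limit point $y$ of $Z(u,v)$ as $(u,v)\to(u_0,u_0)$ satisfies $u_0^Ty=H(u_0)$, and $x^Ty\le H(x)$ for all $x$. Thus $y$ is a subgradient of $H$ at $u_0$, and it equals $\nabla H(u_0)$.

*Part (c).* Write $\Pi e_a=e_{\pi(a)}$. An agent with utility $Ae_a$ could report $e_{\pi(a)}$, so

$$(Ae_a)^T\bar z(Ae_a,Av)\ge(1-\epsilon)\,\bar z_{\pi(a)}(e_{\pi(a)},Av).$$

For each $A$, the average of the right-hand side over $a$ is at least $(1-\epsilon)(p_1+p_2)/2$. Under $\alpha$-SI, each term is at least $(1-\epsilon)\alpha$. Taking expectations proves both lower bounds.

Finally, $H_0(Ae_a)\le\bar z_{\pi(a)}(e_{\pi(a)},e_{\pi(a)})+\epsilon$, so $H(e_a)\le p+\epsilon$. Also $H(e_a)=Z_a(e_a,e_a)\le1$. $\square$

### A.2 Proof of Lemma 9

For independent positive $u,v$, set $Q(u;v)=\partial Z(u,v)/\partial u$. This is the Hessian of the convex, positively homogeneous function $u\mapsto u^TZ(u,v)$, whose gradient is $Z$. So $Q$ is symmetric and positive semidefinite, $Q(u;v)u=0$, and $\partial Q_{jk}/\partial u_l$ is totally symmetric.

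By the symmetry between the agents, $\partial Z(u,v)/\partial v=Q(v;u)$ is symmetric too, and $Z$ is unchanged by positive scaling of $v$. Therefore

$$T_{jkl}=\frac{\partial Q_{jk}}{\partial v_l}=\frac{\partial^2Z_j}{\partial u_k\,\partial v_l}$$

is symmetric in $(j,k)$ and in $(j,l)$, and hence in all three indices. It follows that

$$\sum_lu_lT_{jkl}=\sum_lu_lT_{jlk}=\frac{\partial}{\partial v_k}(Qu)_j=0.$$

So $Q(u;v+tu)$ does not depend on $t$.

For any $w\notin\mathbb Ru$, define $Q(u;w)=Q(u;w+tu)$ with $t$ large enough that $w+tu>0$. This gives (a), with continuity covering reports $v$ on the boundary of $U$. Locally $t$ can be held fixed. The derivatives of the extension are then linear combinations of the two totally symmetric tensors above, which gives (b).

For small $\delta>0$, the map $u\mapsto Z(u,u+\delta w)$ has Jacobian

$$Q(u;u+\delta w)+Q(u+\delta w;u)=Q(u;w)+Q(u+\delta w;-w).$$

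As $\delta\downarrow0$, these maps converge pointwise to $\nabla H$ by Lemma 8(b). Their Jacobians converge locally uniformly to $Q(u;w)+Q(u;-w)$. This proves (c). $\square$

### A.3 Proof of Lemma 10

Write $\tau=t+\mathrm is$ and $\kappa(\tau)=\dfrac{\pi/2}{\sin(\pi\tau/2)}$. The only pole of $\kappa$ in the strip is at $0$, with residue 1, and $\kappa$ decays exponentially in $|s|$.

The Cauchy–Pompeiu formula [11, Theorem 1.2.1] states that a $C^1$ function $f$ on a rectangle $D$ with $0$ in its interior satisfies

$$f(0)=\frac1{2\pi\mathrm i}\oint_{\partial D}\frac f\tau\,d\tau-\frac1{2\pi}\iint_D\frac{(\partial_t+\mathrm i\partial_s)f}\tau\,dt\,ds.$$

Apply it to $f=\tau\kappa g$ on rectangles exhausting the strip. This gives

$$g(0)=\frac14\int_{\mathbb R}\frac{g(1+\mathrm is)+g(-1+\mathrm is)}{\cosh(\pi s/2)}\,ds+\frac{\mathrm i}{2\pi}\int_{-1}^1\int_{\mathbb R}\kappa\,\partial_sh\,ds\,dt.$$

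Since $\int_{\mathbb R}ds/\cosh(\pi s/2)=2$, the first term has modulus at most $\sup_{|t|=1}|g|$.

For $0<|t|\le1$, the identity $|\sin(\pi\tau/2)|^2=\sin^2(\pi t/2)+\sinh^2(\pi s/2)$ gives

$$\int_{\mathbb R}|\kappa|\,ds=O(|t|^{-1/2}),\qquad\int_{\mathbb R}|\kappa'|\,ds=O(1/|t|).$$

The inner integral in the second term is therefore $O(\Lambda|t|^{-1/2})$. After integration by parts in $s$, it is also $O(\eta/|t|)$. Use the first bound for $|t|\le(2+\Lambda/\eta)^{-2}$ and the second elsewhere. The total is $O(\eta\log(2+\Lambda/\eta))$. $\square$
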